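# CONSTRAINED OPTIMIZATION WITH TOLERANCE: STABILITY WITHOUT FEASIBLE POINTS

Claude

*Autonomous unpublished manuscript*

*Summary.* Minimization problems with $m$ equality constraints and uniformly continuous data are considered on a convex subset $X$ of a normed space. It is asked whether a problem posed with tolerance can be stable under small uniformly continuous perturbations of the constraints while the problem without tolerance is not. This is shown to be possible, even with no feasible point at all, if and only if $X$ is not precompact and $2\le m\le\dim X$. For $n\ge2$ Lipschitz constraints on $\mathbb R^n$, stability is characterized by the failure of an isoperimetric inequality for the Jacobian. For data definable in an o-minimal structure on a closed convex subset of $\mathbb R^n$, the two kinds of stability coincide. The expansions of the real field for which they coincide on every $\mathbb R^n$ are determined.

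*Keywords:* constrained optimization, tolerance, minimizing filter, stability, topological degree, o-minimal structures.

*AMS Classification:* 90C31, 54E05, 55M25, 03C64.

## 1. MOTIVATION AND BASIC NOTIONS

In the tolerance approach of T. Roubíček [14], a constraint has to be met with arbitrary accuracy but not exactly. This may lower the infimum, and it makes the infimum and the minimizing filter stable under certain perturbations. However, the theorem giving this stability [14; Thm. 3.2] keeps the constraint mapping fixed. When that mapping varies, only a lower estimate of the infimum is obtained [14; Thm. 3.1]. The Slater-type hypothesis of [14; Thm. 4.4] excludes equality constraints.

Since tolerance is motivated by inexact data, we ask: *does tolerance bring any additional stability with respect to errors in equality constraints? In particular, can the lower cost which it offers survive all small errors?*

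One expects a negative answer, because the usual ways of proving that equations remain solvable after a perturbation produce an exact solution. The answer is indeed negative if all continuous errors are admitted (Remark 2.1). We shall see that it changes when the errors respect the proximity of $X$, and we shall determine the convex sets $X$ on which it changes.

Unless stated otherwise, $X$ is a nonempty convex subset of a real normed space, and $\dim X\le\infty$ is the dimension of its affine hull. The mappings $f:X\to\mathbb R$ and $g=(g_1,\dots,g_m):X\to\mathbb R^m$, $m\ge1$, are **uniformly continuous**, which for metric spaces is the same as proximally continuous. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $a_+=\max(a,0)$. With the standard tolerances $>$ on $\bar{\mathbb R}$ and $\gg$ on $\mathbb R^m$, our problem reads

$$(P)\quad\begin{cases}\text{minimize } f(x)\text{ on }X\text{ with tolerance }>\\ \text{subject to } g(x)\text{ meets }\{0\}\text{ with tolerance }\gg.\end{cases}$$

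The problem with the constraint taken without tolerance is denoted by $(P^\circ)$. With $\inf\emptyset=+\infty$, this means

$$\inf(P)=\sup_{\varepsilon>0}\ \inf\{f(x);\ |g(x)|\le\varepsilon\},\qquad \inf(P^\circ)=\inf f(g^{-1}(0)).$$

If $\inf(P)$ is finite, the minimizing filter $\mathscr M(P)$ is generated by the sets

$$M_\varepsilon(P)=\{x;\ f(x)\le\inf(P)+\varepsilon,\ |g(x)|\le\varepsilon\},\qquad\varepsilon>0.$$

The inclusion $\mathscr M(P)\subset\operatorname{Lim\,inf}\mathscr M(P^i)$ means that every $M_\varepsilon(P)$ belongs to $\mathscr M(P^i)$ for all large $i$.

**Definition 1.1.** *A perturbing sequence $(P^i)$ consists of problems whose data $f^i,g^i$ are uniformly continuous and converge uniformly to $f,g$. The problem $(P)$ is stable if $\inf(P)$ is finite and $\inf(P^i)\to\inf(P)$ for every perturbing sequence. Stability of $(P^\circ)$ is defined in the same way, all constraints being taken without tolerance.*

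Let $(P_G)$ and $(P^\circ_G)$ be the problems with $g$ replaced by $G$. We define the *upper value*

$$\operatorname{up}(P)=\inf_{\varepsilon>0}\ \sup\{\inf(P_G);\ G\text{ uniformly continuous},\ \|G-g\|_\infty<\varepsilon\},$$

and $\operatorname{up}(P^\circ)$ analogously. Clearly

$$\inf(P)\le\operatorname{up}(P)\le\operatorname{up}(P^\circ),\qquad \inf(P)\le\inf(P^\circ)\le\operatorname{up}(P^\circ).\tag{1.1}$$

**Proposition 1.1.** *If $\inf(P)$ is finite, the following statements are equivalent:*

(a) *$(P)$ is stable;*

(b) $\operatorname{up}(P)=\inf(P)$;

(c) *for every perturbing sequence, $\inf(P^i)$ is eventually finite and $\mathscr M(P)\subset\operatorname{Lim\,inf}\mathscr M(P^i)$.*

*Moreover, $(P^\circ)$ is stable if and only if $\inf(P)$ is finite and equals $\operatorname{up}(P^\circ)$.*

Proof. Changing $f$ by at most $\eta$ changes the infima by at most $\eta$. The definitions also give $\liminf_i\inf(P^i)\ge\inf(P)$. Hence (a) and (b) are equivalent. If (a) holds, then $M_{\varepsilon/3}(P^i)\subset M_\varepsilon(P)$ for large $i$, which gives (c). Conversely, if $M_\varepsilon(P)\in\mathscr M(P^i)$, then $M_\varepsilon(P)$ meets $\{|g^i|\le\eta\}$ for every $\eta>0$. Thus $\inf(P^i)\le\inf(P)+\varepsilon+\|f^i-f\|_\infty$, and (c) implies (a).

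Let $(P^\circ)$ be stable, so that $\operatorname{up}(P^\circ)=\inf(P^\circ)$ is finite. Choose $x_i$ with $g(x_i)\to0$ and $f(x_i)\to\inf(P)$. The perturbations $g^i=g-g(x_i)$ show that $\inf(P^\circ)\le\inf(P)$. The converse follows from (1.1) and the lower estimate above. □

Thus stability of $(P^\circ)$ implies stability of $(P)$, and our question concerns the converse.

On a compact domain the two problems have the same infimum, and the subject is well developed. P. Franek and M. Krčál [7; Lemma 3.3] reduce robust solvability to an extension problem for mappings into spheres. Worst-case optimal values are treated in [8; Sec. 5]. For square systems the topological degree gives a complete test [9].

On noncompact manifolds of bounded geometry, S. Weinberger [16] and T. Kato, D. Kishimoto and M. Tsutaya [12] studied zeros and fixed points which can be swept to infinity continuously but not uniformly. Their obstructions lie in the uniformly finite homology of J. Block and S. Weinberger [3]. We borrow this mechanism. Those works admit deformations of any size, whereas ours must be small, so that zeros can move only within $\{|g|<\varepsilon\}$. Theorem 3.2 is a localized analytic counterpart of their criteria. We know of no earlier counterpart of the classification in Theorem 3.1 or of the theorems of § 4.

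## 2. SIGNS OF THE CONSTRAINT MAPPING

We first describe both upper values without reference to perturbations. The description is a coordinatewise form of the extension criterion of [7], adapted to noncompact domains.

**Definition 2.1.** *An $\varepsilon$-sign of $g$ on $B\subset X$ is a continuous mapping $u$ of $B$ into the unit sphere $S^{m-1}$ such that $u_k(x)g_k(x)>0$ whenever $x\in B$ and $|g_k(x)|\ge\varepsilon$.*

We shall use Katětov's theorem [11]: a uniformly continuous function from a subset of a metric space into a compact interval extends to the whole space with the same properties. For merely continuous mappings we have the following substitute.

**Lemma 2.1.** *For every continuous $u:B\to\mathbb R^m$ there is a Lipschitz mapping $h:X\to[-1,1]^m$ with $\operatorname{sgn}h_k=\operatorname{sgn}u_k$ on $B$ for all $k$.*

Proof. With $\operatorname{dist}(x,\emptyset)=+\infty$, put

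$$h_k(x)=\min\bigl(1,\operatorname{dist}(x,\{u_k\le0\})\bigr)-\min\bigl(1,\operatorname{dist}(x,\{u_k\ge0\})\bigr).\qquad\square$$

**Proposition 2.1.** *The value $\operatorname{up}(P^\circ)$ is the supremum of those $a\in\mathbb R$ for which $g$ has an $\varepsilon$-sign on $\{f\le a\}$ for every $\varepsilon>0$. The value $\operatorname{up}(P)$ is given by the same rule with uniformly continuous signs.*

Proof. Let $\|G-g\|_\infty<\varepsilon$. If $G$ is continuous and $\inf(P_G^\circ)>a$, then $G/|G|$ is an $\varepsilon$-sign on $\{f\le a\}$. If $G$ is uniformly continuous and $\inf(P_G)>a$, then $|G|$ is bounded away from zero on this set, so the sign is uniformly continuous.

Conversely, let $u$ be an $\varepsilon$-sign on $\{f\le a\}$. Take $h$ from Lemma 2.1 and put

$$G_k=\operatorname{sgn}(g_k)\,(|g_k|-\varepsilon)_++\varepsilon h_k.\tag{2.1}$$

Then $G$ is uniformly continuous and $\|G-g\|_\infty\le2\sqrt m\,\varepsilon$. On $\{f\le a\}$ the two summands never have opposite signs, so $|G|\ge\varepsilon|h|>0$ there. Hence $\inf(P_G^\circ)\ge a$. If $u$ is uniformly continuous, take its Katětov extension for $h$. Then $|G|\ge\varepsilon$ on $\{f\le a\}$, and $\inf(P_G)\ge a$. □

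Remark 2.1. Using a Tietze extension of $u$ in (2.1), we see that both upper values become equal to $\operatorname{up}(P^\circ)$ if all continuous $G$ are admitted. The difference between them is therefore due to the proximity of $X$, although this proximity enters neither $\inf(P)$ nor $\mathscr M(P)$.

In the plane there is an elementary test of stability. We identify the target $\mathbb R^2$ with $\mathbb C$.

**Proposition 2.2.** *Let $X=\mathbb R^2$, $m=2$ and $f(t,y)=|y|$. Suppose that, for every $\eta\in(0,1)$, the function $|g|$ is bounded away from zero on the lines $y=\pm\eta$ and a continuous argument of $g(t,\eta)/g(t,-\eta)$ is unbounded in $t$. Then $(P)$ is stable and $\inf(P)=0$.*

Proof. Let $G$ be uniformly continuous, with $\|G-g\|_\infty$ smaller than the infimum of $|g|$ on the two lines. There $G/g$ has a positive real part, so the argument of $G(t,\eta)/G(t,-\eta)$ is unbounded too.

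Suppose that $|G|\ge\delta>0$ on the strip $|y|\le\eta$. Then $G$ has a continuous argument on the strip. Every vertical segment of the strip splits into a fixed number of parts on each of which $G$ oscillates by less than $\delta$. The increments of the argument along these segments are therefore bounded, a contradiction. Thus $0\le\inf(P_G)\le\eta$, and Proposition 1.1 applies. □

## 3. STABILITY WITHOUT FEASIBLE POINTS

Example 3.1. On $\mathbb R^2$ take $f(t,y)=|y|$ and

$$g(t,y)=\bigl(\sin^2y+e^{-t^2}\bigr)\exp\bigl(i\,t\tanh(t\sin y)\bigr).$$

This mapping is bounded and real analytic, and it has no zero. It is also Lipschitz. Indeed, with $s=\sin y$, the phase $\theta=t\tanh(ts)$ has a bounded derivative in $t$, and

$$|g|\,|\partial_y\theta|\le(s^2+e^{-t^2})\,t^2/\cosh^2(ts)$$

is bounded. The argument of $g(t,\eta)/g(t,-\eta)$ is $2t\tanh(t\sin\eta)$. By Proposition 2.2, $(P)$ is stable with $\inf(P)=0$, while $\inf(P^\circ)=+\infty$.

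So two equations in two unknowns may have no solution and yet remain solvable with arbitrary accuracy after every sufficiently small uniformly continuous perturbation. The next theorem says exactly where this can happen.

**Theorem 3.1.** *For a convex subset $X$ of a normed space and $m\ge1$, the following statements are equivalent:*

(a) *$X$ is not precompact and $2\le m\le\dim X$;*

(b) *there are uniformly continuous $f,g$ such that $(P)$ is stable and $g^{-1}(0)=\emptyset$;*

(c) *there are uniformly continuous $f,g$ such that $\operatorname{up}(P)<\operatorname{up}(P^\circ)$.*

All theorems of this and the next section are proved in § 5. Note that $X$ need not be unbounded: the unit ball of an infinite-dimensional space satisfies (a) for every $m\ge2$.

For square systems we can give a data qualification which is both necessary and sufficient. Put $\Omega_\varepsilon=\{|g|<\varepsilon\}$. For given $a$ and $\varepsilon$, consider the condition that there is a constant $L$ such that

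$$\Bigl|\int_{\Omega_\varepsilon}\varphi\,\det\nabla g\,dx\Bigr|\le L\int_{\Omega_\varepsilon}|\nabla\varphi|\,dx\tag{3.1}$$

for every Lipschitz function $\varphi$ with compact support in $\{f<a\}$.

**Theorem 3.2.** *Let $X=\mathbb R^n$ and $m=n\ge2$. Let $f$ be uniformly continuous and $g$ Lipschitz. Then*

$$\operatorname{up}(P)=\sup\{a;\ \text{condition (3.1) holds for every }\varepsilon>0\}.$$

*In particular, if $\inf(P)$ is finite, then $(P)$ is stable if and only if for every $a>\inf(P)$ there is $\varepsilon>0$ for which no constant $L$ satisfies* (3.1).

The classical degree test corresponds to a single $\varphi$ for which the right-hand side of (3.1) vanishes and the left-hand side does not. With tolerance, it suffices that the ratio of the two integrals be unbounded.

## 4. PROBLEMS WITH TAME DATA

Example 3.1 oscillates at infinity. We now show that it has no semialgebraic analogue.

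An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. "Definable" always means definable with parameters. Examples are the semialgebraic sets and the structure $\mathbb R_{\rm an}$, which contains the restrictions of analytic functions to compact cubes; see [5, 6]. A *definable family* of mappings on $\Delta$ consists of the mappings $\Phi(z,\cdot)$, $z\in Z$, where $\Phi$ is definable on $Z\times\Delta$.

**Theorem 4.1.** *Let $X\subset\mathbb R^n$ be closed and convex. Let $f,g$ be uniformly continuous and definable in an o-minimal expansion of the real field. Then $\operatorname{up}(P)=\operatorname{up}(P^\circ)$. In particular, $(P)$ is stable if and only if $(P^\circ)$ is stable.*

No relation between $m$ and $n$ is required. For semialgebraic data we also obtain a rate.

**Corollary 4.1.** *In the situation of Theorem 4.1, let $f,g$ be semialgebraic and $(P)$ stable. Then there are $c,\alpha>0$ such that*

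$$|\inf(P_G^\circ)-\inf(P)|\le c\,\|G-g\|_\infty^{\alpha}$$

*for every continuous $G$ with $\|G-g\|_\infty$ sufficiently small.*

A weaker hypothesis still excludes a stable gap between the two infima.

**Theorem 4.2.** *Let $X=\mathbb R^n$ and let $f,g$ be uniformly continuous. Suppose that the restrictions to $[0,1]^n$ of all translates of $g$ belong to one family definable in an o-minimal expansion of the real field. Then $\inf(P^\circ)\le\operatorname{up}(P)$. In particular, if $(P)$ is stable, then $g$ has a zero and $\inf(P^\circ)=\inf(P)$.*

This covers all trigonometric polynomials with arbitrary real frequencies. Indeed, their translates belong to a family parametrized by finitely many phases in $[0,2\pi]$, which on $[0,1]^n$ is definable in $\mathbb R_{\rm an}$. For such data the stronger conclusion of Theorem 4.1 may fail.

Example 4.1. On $\mathbb R^2$ take $f=|y|$ and $g=\sin y\,(e^{it}-1-\sin y)$. For $0<\eta<1$, the argument of $g(t,\eta)$ is bounded and that of $g(t,-\eta)$ is $t+O(1)$. Hence $(P)$ is stable and $\inf(P)=\inf(P^\circ)=0$.

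The zeros of $g$ form the lines $y\in\pi\mathbb Z$. Surround these lines by thin closed strips on which $|g|<\varepsilon$. Use $g/|g|$ outside the strips, and inside each strip interpolate linearly in $y$ between continuous arguments of $g$ on its two edges. This gives an $\varepsilon$-sign on $\mathbb R^2$, so $\operatorname{up}(P^\circ)=+\infty$.

Among hypotheses on the structure in which the data are definable, that of Theorem 4.1 is the weakest possible.

**Theorem 4.3.** *For an arbitrary expansion of the real field, the following statements are equivalent:*

(a) *the structure generated by its definable open sets is o-minimal;*

(b) *$\operatorname{up}(P)=\operatorname{up}(P^\circ)$ for all $n,m$ and all definable uniformly continuous data on $\mathbb R^n$;*

(c) *for definable Lipschitz data on $\mathbb R^2$ with $m=2$, stability of $(P)$ implies stability of $(P^\circ)$.*

## 5. TRIANGULATIONS AND PROOFS OF THE THEOREMS

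Divide the cubes of the lattice $\kappa\mathbb Z^n$, $0<\kappa\le1$, into simplices in the standard translation invariant way. We call the result the triangulation of step $\kappa$. All simplices are closed. In each of the finitely many translation classes of simplices we fix a representative $\Delta\subset[0,\kappa]^n$. A *piece* of a mapping is its restriction to a simplex, translated to the representative.

A continuous mapping on a subcomplex is uniformly continuous if its pieces are equicontinuous. Indeed, let $|x_i-x_i'|\to0$. After lattice translations and passage to a subsequence, these points lie in two fixed simplices and converge to a common point of them. It remains to compare both values with the value at the corresponding translate of that point. In particular, a continuous mapping with finitely many pieces is uniformly continuous.

**Lemma 5.1.** *Let $g:\mathbb R^n\to\mathbb R^m$ be uniformly continuous and $\varepsilon>0$. For every sufficiently small step there is a Lipschitz mapping $G$ with $\|G-g\|_\infty<\varepsilon$ such that:*

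i) *$|G|$ is bounded away from zero on the union of the simplices of dimension less than $m$;*

ii) *for every $c$, $G$ has only finitely many pieces on the simplices meeting $\{|g|\le c\}$.*

Proof. Let $g$ oscillate by less than $\varepsilon/3$ on each simplex. Round its values at the vertices to a fixed lattice in $\mathbb R^m$, with errors less than $\varepsilon/3$, and interpolate affinely. The resulting $G_0$ is Lipschitz and satisfies ii), and $\|G_0-g\|_\infty\le2\varepsilon/3$. The images of the simplices of dimension less than $m$ form a locally finite collection of compact null sets. Choose $v$ outside their union with $|v|<\varepsilon/3$, and put $G=G_0-v$. □

Proof of Theorem 3.1. The implication (b) ⇒ (c) follows from (1.1) and Proposition 1.1.

To prove (c) ⇒ (a), suppose that (a) fails. Let $b<a<\operatorname{up}(P^\circ)$ and $\varepsilon>0$, and let $u$ be an $\varepsilon$-sign on $\{f\le a\}$. By Proposition 2.1 it suffices to find a uniformly continuous $2\varepsilon$-sign on $\{f\le b\}$. Choose $r>0$ such that $\|x-x'\|\le r$ implies $|f(x)-f(x')|\le a-b$ and $|g(x)-g(x')|\le\varepsilon$.

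If $m=1$, two points of $\{f\le b\}$ at distance at most $r$ are joined by a segment in $\{f\le a\}$. The function $u$ is constant on this segment, so $u$ itself will do.

If $X$ is precompact, take a finite $r/2$-net $\{x_j\}\subset X$ and the Schauder projection

$$\pi(x)=\frac{\sum_j(r-\|x-x_j\|)_+\,x_j}{\sum_j(r-\|x-x_j\|)_+}.$$

It is Lipschitz and moves points by at most $r$. It maps $\{f\le b\}$ into the compact set $\operatorname{co}\{x_j\}\cap\{f\le a\}$, so $u\circ\pi$ will do.

If $n=\dim X<m$, regard $X$ as a subset of $\mathbb R^n$. Extend $g$ to the closure of $X$, and then to $\mathbb R^n$ by the nearest point projection. With $G$ from Lemma 5.1, the mapping $G/|G|$ will do.

We prove (a) ⇒ (b) in three steps. We may assume $0\in X$. Put $Q=[-1,1]^{m-1}$.

*Step 1. There are a set $T\subset\mathbb R$ containing arbitrarily long intervals and a uniform homeomorphism $j$ of $T\times Q$ onto a subset of $X$.*

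We shall choose an $(m-1)$-dimensional subspace $F$ spanned by points of $X$ and a mapping $c:T\to X$. We then take an affine injection $A:Q\to X\cap F$ with $\|A(y)\|\le1/4$ and put

$$j(t,y)=\tfrac12\bigl(c(t)+A(y)\bigr).$$

First let $X$ lie in the ball of radius $R$ about $0$, and choose any such $F$. As $X$ is bounded and not precompact, there are $\delta>0$ and $x_0,x_1,\ldots\in X$ with

$$\operatorname{dist}\bigl(x_k,\ F+\operatorname{span}\{x_l;\ l<k\}\bigr)\ge\delta.$$

Let $T=[0,\infty)$, and let $c$ be the polygonal line with $c(k)=x_k$. It is Lipschitz. We have $c(t)-c(t')=\sum\alpha_kx_k$ with at most four nonzero coefficients and with $\max|\alpha_k|\ge\frac14\min(1,|t-t'|)$.

Let $D$ be the distance of this vector from $F$. Its last nonzero coefficient has modulus at most $D/\delta$. Deleting that term leaves a vector at distance at most $(1+R/\delta)D$ from $F$. Repeating the argument gives

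$$\min(1,|t-t'|)\le4\delta^{-1}(1+R/\delta)^3D.$$

Thus $j(t,y)-j(t',y')\to0$ forces $t-t'\to0$, and then $y-y'\to0$.

Now let $X$ be unbounded. Choose unit vectors $e_k$, $k\ge1$, with $(k^2+k)e_k\in X$. Choose also linearly independent $v_1,\dots,v_m\in X$. The finite-dimensional spaces $\operatorname{span}\{v_l;\ l\ne i\}$ have trivial intersection. By compactness, one of them, which we take for $F$, satisfies $\operatorname{dist}(e_k,F)\ge\delta>0$ for infinitely many $k$.

Let $T$ be the union of the intervals $[k^2,k^2+k]$ for these $k$, and put $c(t)=te_k$ on the $k$-th interval. On the components of $T\times Q$, the mapping $j$ is bi-Lipschitz with common constants. Since $\|c(t)\|=t$, the images of distinct components are at distance at least $3/4$. This completes Step 1.

*Step 2. Construction of the data.* Identify $T\times Q$ with its image $\Sigma$, and put $f=\operatorname{dist}(\cdot,\Sigma)$. By Katětov's theorem, extend the coordinate $y$ to a uniformly continuous $y:X\to Q$, and the function $e^{it}$ to a bounded uniformly continuous $w:X\to\mathbb C$. Choose $\rho>0$ so that $\|x-x'\|<8\rho$ implies $|w(x)-w(x')|\le1/2$ and, for points of $\Sigma$, also $|t(x)-t(x')|\le1$.

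If $f(x)<3\rho$, take $s\in\Sigma$ with $\|x-s\|<4\rho$ and define

$$t(x)=t(s)+\operatorname{Arg}\bigl(w(x)/w(s)\bigr).$$

Two choices of $s$ give values which differ by a multiple of $2\pi$ and by at most $1+\pi/3$, so they agree. Two points of $\{f<3\rho\}$ at distance less than $\rho$ admit a common $s$. Hence we have extended $t$ to a uniformly continuous function on $\{f<3\rho\}$.

Put

$$\gamma=(1-f/\rho)_+\bigl((2y_1-1)_+\,e^{it}+(-2y_1-1)_+\bigr),$$

with $\gamma=0$ where $f\ge\rho$. This function is bounded and uniformly continuous on $X$.

Let $\lambda:\mathbb R\to\mathbb R$ be continuous, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. By Tietze's theorem there is a continuous $\theta:X\to\mathbb R$ equal to $\lambda(y_1)t$ on $\{f\le\rho\}$. Then $e^{-i\theta}\gamma$ is real and nonnegative everywhere. Apply Lemma 2.1 to $e^{i\theta}$ to get a Lipschitz $h:X\to\mathbb C$ with $|h|\le\sqrt2$ and $\operatorname{Re}(e^{-i\theta}h)>0$. The mapping

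$$g=(\gamma+h/4,\ y_2,\dots,y_{m-1}):X\to\mathbb C\times\mathbb R^{m-2}$$

is uniformly continuous, and its first entry never vanishes.

*Step 3. Stability.* Let $G$ be uniformly continuous with $\|G-g\|_\infty<1/8$. We show that $\inf_\Sigma|G|=0$. This gives $\inf(P_G)=0$ for all such $G$, and hence (b).

Suppose that $|G|\ge\delta$ on $\Sigma$, where $0<\delta<1/2$. The mappings $G(t,\cdot)$ on $Q$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem and the choice of $T$, there are integers $k<l$ with $J=[2\pi k,2\pi l]\subset T$ and $\|G(2\pi k,\cdot)-G(2\pi l,\cdot)\|_\infty<\delta$. The mapping

$$\tilde G(t,y)=G(t,y)+\frac{t-2\pi k}{2\pi(l-k)}\bigl(G(2\pi k,y)-G(2\pi l,y)\bigr)$$

has no zero on $J\times Q$. It descends to the solid torus $M$ obtained by identifying the ends of $J$. We compare it with

$$\Gamma(t,y)=\Bigl(\frac{1+y_1}2e^{it}+\frac{1-y_1}2,\ y_2,\dots,y_{m-1}\Bigr).$$

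Where $y_p=\pm1$, the $p$-th entry of $\Gamma$ has modulus $1$ and differs from that of $\tilde G$ by less than $\sqrt2/4+1/8+1/2<1$. Here the complex entry is counted as the first. So the linear homotopy between $\tilde G$ and $\Gamma$ has no zero on $\partial M$, and $\deg(\Gamma,M,0)=0$.

On the other hand, $\Gamma$ has exactly $l-k$ zeros in $M$, given by $y=0$, $t\in\pi+2\pi\mathbb Z$. They are nondegenerate and have the same Jacobian, a contradiction. □

For Theorem 3.2 we need the divergence structure of the Jacobian.

**Lemma 5.2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $U,\Omega\subset\mathbb R^n$ open. Let $H:U\to\mathbb R^n$ be locally Lipschitz, with $H-g$ and $\nabla H$ bounded and $H=g$ on $U\setminus\Omega$. Then there is $L$ such that*

$$\Bigl|\int_\Omega\varphi\,(\det\nabla H-\det\nabla g)\Bigr|\le L\int_\Omega|\nabla\varphi|$$

*for all Lipschitz $\varphi$ with compact support in $U$.*

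Proof. Since $\nabla H=\nabla g$ almost everywhere on $U\setminus\Omega$, the first integral may be taken over $U$. Replacing the rows one at a time and integrating by parts, we find that it equals

$$-\sum_k\int_U(H_k-g_k)\det(\nabla H_1,\dots,\nabla H_{k-1},\nabla\varphi,\nabla g_{k+1},\dots,\nabla g_n).$$

The integrands vanish outside $\Omega$ and are bounded by a constant multiple of $|\nabla\varphi|$. □

Proof of Theorem 3.2. Fix $\varepsilon>0$ and write $\Omega=\Omega_\varepsilon$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[3\varepsilon/4,\infty)$. To a Lipschitz $G$ with $\|G-g\|_\infty<\varepsilon/4$ we assign the Lipschitz mapping $\hat G=g+\chi(|g|)(G-g)$. It satisfies

$$\hat G=g\ \text{ outside }\Omega,\qquad|\hat G|<\varepsilon\ \text{ on }\Omega,\qquad|\hat G|\ge\min(|G|,\varepsilon/4).\tag{5.1}$$

Let $a<\operatorname{up}(P)$. There is a uniformly continuous $G$ with $\|G-g\|_\infty<\varepsilon/4$ and with $|G|$ bounded away from zero on $U=\{f<a\}$. By Lemma 5.1, applied to $G$, we may take it Lipschitz. Put $H=\hat G\max(1,\varepsilon/|\hat G|)$ on $U$. On $U\cap\Omega$ we have $|H|=\varepsilon$, so $\det\nabla H=0$ almost everywhere there. Lemma 5.2 now gives (3.1).

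Conversely, let (3.1) hold for $a$ and $\varepsilon$, and let $b<a$. By Proposition 2.1 it suffices to construct a uniformly continuous $3\varepsilon$-sign on $\{f\le b\}$.

Take $G$ from Lemma 5.1 with $\varepsilon/4$ in place of $\varepsilon$. Choose the step so small that $f$ oscillates by less than $(a-b)/2$, and $g$ by less than $\varepsilon$, on each simplex. Call an $n$-simplex *inner* if it meets $\{f\le b\}$. Call a simplex of any dimension *low* if it meets $\Omega_{2\varepsilon}$. By a *face* we mean an $(n-1)$-simplex.

For an $n$-simplex $\sigma$ put $d(\sigma)=\deg(G,\sigma,0)$. This equals $\deg(\hat G,\sigma,0)$. Indeed, $G=\hat G$ where $|g|\le\varepsilon/2$, and elsewhere the segment joining their values avoids zero.

*A discrete inequality.* We claim that there is an integer $N$ such that, for every finite set $S$ of inner simplices,

$$\Bigl|\sum_{\sigma\in S}d(\sigma)\Bigr|\le N\,\nu(S),\tag{5.2}$$

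where $\nu(S)$ is the number of low faces separating a member of $S$ from a nonmember.

By (5.1) and Lemma 5.1 i), there are $\delta\in(0,\varepsilon)$ and $\tau>0$ such that $|\hat G|>\delta$ within distance $\tau$ of all faces. Decrease $\tau$ so that, over distances at most $\tau$, $f$ changes by less than $(a-b)/2$ and $g$ by less than $\varepsilon$. Put

$$H=\hat G\,\max\bigl(1,\ \varepsilon/\max(|\hat G|,\delta)\bigr).$$

Then $H=g$ outside $\Omega$, and $H=(\varepsilon/\delta)\hat G$ on $\{|\hat G|<\delta\}$. On the rest of $\Omega$ we have $|H|=\varepsilon$. If $\omega$ is the volume of the ball of radius $\varepsilon$, the integral formula for the degree gives

$$\int_{\sigma\cap\Omega}\det\nabla H=\omega\,d(\sigma).$$

The function $\varphi=(1-\operatorname{dist}(\cdot,\bigcup S)/\tau)_+$ has compact support in $\{f<a\}$. By the choice of $\tau$,

$$\int_\Omega\varphi\det\nabla H=\omega\sum_{\sigma\in S}d(\sigma).$$

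Almost every point of $\Omega$ with $\nabla\varphi\ne0$ lies within distance $\tau$ of a face counted by $\nu(S)$. Hence $\int_\Omega|\nabla\varphi|\le\text{const}\cdot\nu(S)$. Now (3.1) and Lemma 5.2 yield (5.2).

*A bounded flow.* The following passage from an isoperimetric inequality to a bounded chain is the one known from [3] and [17; Thm. 7.6]. We use Gale's theorem [10] in its integral form. In a finite network with integer capacities, integer demands with sum zero can be met by an integer flow if the demand of every set of vertices is at most the capacity entering that set.

Take a finite set of inner simplices as vertices, and merge all other $n$-simplices into one more vertex, which receives the balancing demand. Give each low face capacity $N$ in both directions, and the other faces capacity zero. Inequality (5.2) is Gale's condition; for sets containing the extra vertex, pass to the complement.

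Exhausting the inner simplices and taking a diagonal subsequence, we obtain integers $q(\sigma,\sigma')=-q(\sigma',\sigma)$ for adjacent $n$-simplices. They are bounded by $N$, vanish unless the common face is low, and satisfy

$$d(\sigma)+\sum_{\sigma'}q(\sigma,\sigma')=0\quad\text{for every inner }\sigma.\tag{5.3}$$

*The sign.* Start with $u=G/|G|$ on the faces of the inner simplices. On a low face $\sigma\cap\sigma'$, change $u$ relative to the boundary of the face so that its degree on $\partial\sigma$ increases by $q(\sigma,\sigma')$. This is possible because $\pi_{n-1}(S^{n-1})=\mathbb Z$ for $n\ge2$. The induced orientations of the face are opposite, so the degree on $\partial\sigma'$ increases by $q(\sigma',\sigma)$. Make the same change whenever the piece and the oriented increment are the same.

By (5.3), $u$ now has degree zero on the boundary of each inner simplex. On the low inner simplices, only finitely many boundary mappings occur up to translation, by Lemma 5.1 ii) and $|q|\le N$. Hopf's theorem extends each of them to the simplex, and we fix one extension for each. On the other inner simplices no face has been changed and $|G|\ge\varepsilon$, and there we put $u=G/|G|$.

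The pieces of $u$ are equicontinuous, so $u$ is uniformly continuous. A point with $|g_k(x)|\ge3\varepsilon$ lies in no low simplex, and hence $u_k(x)g_k(x)>0$. □

We turn to § 4 and fix an o-minimal expansion of the real field. We use two standard facts from [5].

*Cell decomposition* (Chap. 3). Every definable set is a finite disjoint union of cells. Each cell is definably homeomorphic to a point or an open cube, and so is definably contractible.

*Trivialization* (Chap. 9). Let $p:S\to Z$ be continuous and definable, and let finitely many definable subsets of $S$ be given. Then $Z$ has a finite definable partition such that each $p^{-1}(Z_j)$ is definably homeomorphic over $Z_j$ to a product $Z_j\times F_j$, the given subsets corresponding to products as well.

Call a mapping on a subcomplex *tame* if, for each representative $\Delta$, its pieces on $\Delta$ belong to one definable family. These pieces need not be equicontinuous. The next lemma shows that they can nevertheless be replaced by finitely many. Making finitely many choices, skeleton by skeleton, is a familiar device of quantitative topology (cf. [4]). Here the finiteness comes from o-minimality instead of a Lipschitz bound.

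**Lemma 5.3.** *Let $K$ be a subcomplex of a triangulation as above, and let $g$ oscillate by at most $\varepsilon$ on each simplex of $K$. If $g$ has a tame $\varepsilon$-sign on $K$, then it has a $2\varepsilon$-sign on $K$ with finitely many pieces.*

Proof. For a simplex $\sigma$, let $W_\sigma$ consist of those $v\in S^{m-1}$ for which $v_k>0$ whenever $g_k\ge\varepsilon$ on all of $\sigma$, and $v_k<0$ whenever $g_k\le-\varepsilon$ on all of $\sigma$. Only finitely many sets $W_\sigma$ occur. They are semialgebraic, and $W_\sigma\subset W_{\sigma'}$ if $\sigma\subset\sigma'$.

Call a continuous mapping $u$ on $K$ *admissible* if $u(\sigma)\subset W_\sigma$ for all $\sigma$. Every $\varepsilon$-sign is admissible, and every admissible mapping is a $2\varepsilon$-sign.

Suppose that $u$ is tame and admissible, and has finitely many pieces in dimensions less than $p$. For $p=0$ the given sign has these properties. We construct such a mapping for $p+1$.

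Classify the $p$-simplices $\sigma$ by their representative $\Delta$, the set $W_\sigma$, and the translated restriction of $u$ to $\partial\sigma$. There are finitely many classes. The pieces in one class belong to a definable family $\Phi:Z\times\Delta\to\mathbb R^m$. Retain only those $z$ for which $\Phi(z,\cdot)$ is continuous, takes values in $W_\sigma$, and has the boundary values of the class. These conditions are definable.

Trivialize the projection of the graph of $\Phi$ onto $Z$, and refine the partition into cells $Z_j$. The fibres are compact, so the projection is proper over each $Z_j$. It follows that $\Phi$ is jointly continuous on $Z_j\times\Delta$. Let $c_j:Z_j\times[0,1]\to Z_j$ be a definable contraction to a point $z_j$.

For each $\sigma$ in the class, choose a parameter $z$ representing its piece, say $z\in Z_j$. Deform this piece by $\Phi(c_j(z,s),\cdot)$, $0\le s\le1$. The deformation stays in $W_\sigma$, is stationary on $\partial\sigma$, and ends at one of the finitely many mappings $\Phi(z_j,\cdot)$. Doing this for all classes gives a homotopy $H$ of $u$ on the $p$-skeleton, stationary on the $(p-1)$-skeleton.

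Extend $H$ successively over the simplices of dimensions $p+1,\dots,n$, keeping $H(\cdot,0)=u$. For this, compose with a semialgebraic retraction

$$\Delta\times[0,1]\to(\Delta\times\{0\})\cup(\partial\Delta\times[0,1]),$$

fixed once for each $\Delta$. The inclusions between the sets $W_\sigma$ show that $H(\cdot,1)$ is admissible.

Each piece of $H(\cdot,1)$ is obtained by one of finitely many definable formulas from finitely many parameters. These are the parameter of the corresponding piece of $u$ and the parameters $z$ of the $p$-simplices contained in the simplex. Hence $H(\cdot,1)$ is tame. It has finitely many pieces in dimensions at most $p$, which completes the induction. □

Proof of Theorem 4.1. Compose $f$ and $g$ with the nearest point projection onto $X$, which is definable and Lipschitz. Signs pass between the old and the new problem by composition and restriction. Thus we may assume $X=\mathbb R^n$.

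Let $b<a<\operatorname{up}(P^\circ)$ and $\varepsilon>0$, and let $u$ be an $\varepsilon$-sign on $B=\{f\le a\}$. We first make $u$ definable, as is usual when definable and ordinary homotopy are compared (cf. [1]).

Put $A_k^\pm=B\cap\{\pm g_k\ge\varepsilon\}$. Trivialize the function $x\mapsto|x|$ on $B$ over some interval $[R,\infty)$, respecting these sets. Moving each point with $|x|>R$ to the fibre over $R$ gives a continuous definable retraction $r$ of $B$ onto the compact set $B_R=B\cap\{|x|\le R\}$. It maps each $A_k^\pm$ into itself.

Approximate $u$ on $B_R$ by a polynomial mapping $v$, so closely that $v\ne0$ on $B_R$ and $\pm v_k>0$ on the compact sets $A_k^\pm\cap B_R$. Then $(v\circ r)/|v\circ r|$ is a definable $\varepsilon$-sign on $B$.

Take a triangulation so fine that $g$ oscillates by at most $\varepsilon$ on each simplex and that the union $K$ of the $n$-simplices meeting $\{f\le b\}$ lies in $B$. Our definable sign is tame on $K$, the translation vector serving as the parameter. Lemma 5.3 gives a uniformly continuous $2\varepsilon$-sign on $K$. By Proposition 2.1, $\operatorname{up}(P)\ge b$. This proves the equality, and the last assertion follows from Proposition 1.1. □

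Proof of Corollary 4.1. Put

$$a^-(\varepsilon)=\inf\{f(x);\ |g(x)|\le\varepsilon\},\qquad a^+(\varepsilon)=\sup\{a;\ g\text{ has an }\varepsilon\text{-sign on }\{f\le a\}\}.$$

If $G$ is continuous and $\|G-g\|_\infty<\varepsilon$, then $a^-(\varepsilon)\le\inf(P_G^\circ)\le a^+(\varepsilon)$. Both bounds tend to $\inf(P)$ as $\varepsilon\to0$. For $a^+$ this follows from Proposition 2.1, Theorem 4.1 and stability.

The function $a^-$ is semialgebraic. The existence of an $\varepsilon$-sign depends only on the homeomorphism type of $B=\{f\le a\}$ with its subsets $A_k^\pm$. By trivialization over the parameters $(a,\varepsilon)$, the pairs for which a sign exists form a semialgebraic set. Thus $a^+$ is semialgebraic too. Finally, a semialgebraic function tending to zero as $\varepsilon\to0+$ is $O(\varepsilon^\alpha)$ for some $\alpha>0$. □

Proof of Theorem 4.2. Let $b<a<\inf(P^\circ)$ and $\varepsilon>0$. Choose the triangulation and $K\subset\{f\le a\}$ as at the end of the proof of Theorem 4.1. On $K$ the mapping $g$ has no zero, and $g/|g|$ is a tame $\varepsilon$-sign by the hypothesis. Lemma 5.3 and Proposition 2.1 give $\operatorname{up}(P)\ge b$. □

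Proof of Theorem 4.3. Continuous definable mappings on $\mathbb R^n$ have closed graphs, so they are definable in the structure generated by the definable open sets. Hence (a) ⇒ (b) by Theorem 4.1. Also (b) ⇒ (c) by Proposition 1.1.

By a theorem of C. Miller and P. Speissegger [13], (a) holds whenever every definable open subset of $\mathbb R$ has finitely many components. Suppose that (a) fails. Then some definable open subset of $(0,1)$ has infinitely many components. The reciprocals of their lengths form an infinite definable set $D\subset[1,\infty)$ with only finitely many points in each bounded interval.

Let $d'$ denote the successor of $d$ in $D$, and put

$$\mu(d)=\max_{e\in D,\ e\le d}\ \max\bigl(1,\ 1/(e'-e)\bigr),\qquad E=\{d\,\mu(d);\ d\in D\}.$$

The set $E$ is definable and infinite. Its gaps are at least $1$, since $d'\mu(d')-d\mu(d)\ge(d'-d)\mu(d)\ge1$.

Let $\ell:[0,1]\to\mathbb C\setminus\{0\}$ be a piecewise affine loop based at $1$ and winding once around $0$. Put $\gamma(t)=\ell(t-e)$ on $[e,e+1]$ for $e\in E$, and $\gamma(t)=1$ elsewhere. The data

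$$f(t,y)=|y|,\qquad g(t,y)=\min(y_+,1)\,\gamma(t)+(-y)_+$$

are definable and Lipschitz. By Proposition 2.2, $(P)$ is stable. The zeros of $g$ form the line $y=0$, and interpolation of arguments as in Example 4.1 gives $\operatorname{up}(P^\circ)=+\infty$. Thus (c) fails. □

## 6. FURTHER REMARKS AND EXAMPLES

Remark 6.1. Without convexity, a stable gap may arise merely because a point is missing from $X$. Take the punctured closed unit disc, $f=0$ and $g(x)=x$. Every small uniformly continuous perturbation of $g$ extends to the disc and has a zero there. So $(P)$ is stable without feasible points, although $X$ is precompact and the data are semialgebraic.

Remark 6.2. Uniform continuity of $g$ cannot be omitted from Theorem 4.1. The polynomial mapping $g(x,y,z)=(xz,\ xyz^2-1)$ has no zero on $\mathbb R^3$, but $\inf|g+p|=0$ for every bounded uniformly continuous $p$. Indeed, choose $z_k\to\infty$ such that $p(0,0,z_k)$ has a limit $v$. At the points $(s/z_k,t/z_k,z_k)$, the values of $g+p$ tend to $(s,st-1)+v$. The pairs $(s,st-1)$ are dense in the plane.

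Remark 6.3. For an equality constraint with values in an infinite-dimensional normed space $Y$, no problem is stable. By [2], the unit sphere of $Y$ is a Lipschitz retract of the unit ball. Scaling gives a Lipschitz mapping $r_\varepsilon:Y\to\{\|y\|\ge\varepsilon\}$ which moves points by at most $2\varepsilon$. The constraint mapping $r_\varepsilon\circ g$ does not meet $\{0\}$ even with tolerance.

Remark 6.4. Theorem 3.2 concerns only square systems. For general data with $2\le m<n$ we have the topological criterion of Proposition 2.1, but no integral one. Higher obstructions occur for underdetermined systems already on compact domains [7, 8].

Example 6.1. The precompact case of Theorem 3.1 carries over to optimal control with finitely many terminal equality constraints. Let $X$ be the set of measurable controls $[0,1]\to B$, with $B\subset\mathbb R^d$ bounded. Give it a metric inducing the weak-star uniformity of relaxed controls, as in [14; Example 6.2]. This uniformity is generated by the functionals $x\mapsto\int_0^1\varphi(t,x(t))\,dt$, with $\varphi$ continuous on $[0,1]\times\bar B$. Assume that $f$ and $g$ are uniformly continuous for it.

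Proposition 2.1 holds on every metric space. The precompact argument needs only uniformly continuous mappings $\pi:X\to X$, arbitrarily close to the identity, each with its range in a compact subset of $X$. The classical chattering construction (cf. [15]) supplies them.

Divide $[0,1]$ into short intervals $I_i$. Take a finite continuous partition of unity $\{\psi_j\}$ on $\bar B$, subordinate to small balls with centres $b_j\in B$. On $I_i$, let $\pi(x)$ take the values $b_1,b_2,\dots$ consecutively, for the times $\int_{I_i}\psi_j(x(t))\,dt$. These times depend uniformly continuously on $x$ and lie in a compact polytope, which is mapped continuously into $X$. For each $\varphi$, the values of the generating functional at $x$ and at $\pi(x)$ are uniformly close when the intervals and the balls are small.

Hence $\operatorname{up}(P)=\operatorname{up}(P^\circ)$. Consequently, if the infimum with tolerance is finite and strictly lower than the infimum over the ordinary controls satisfying the constraints exactly, then $(P)$ is unstable.
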